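# How Often Does Progressive Norm Rescaling Find a Favorable Cylinder? A Poisson Law for the Missing Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive Rescaling Gradient Descent (PRGD) maximizes the margin exponentially fast provided that the support vectors span the data. We determine how likely this condition is for $n$ Gaussian points in $\mathbb R^d$ labeled by a linear teacher. Beyond the known regime $2n\log n<d$, in which every point is a support vector, the probability is $\exp(-c_0d^3/n^2)+o(1)$, with an explicit constant $c_0\approx1.236$. The condition therefore *fails* throughout $d/\log d\ll n\ll d^{3/2}$ and then returns. At the transition, the number of missing support vectors is asymptotically Poisson. A gap between the classes delays the transition to $n\asymp d^2$. The same condition decides whether PRGD's favorable cylinder exists and whether a geometric radius schedule can converge from a non-null set of initial directions. When it holds at these sample sizes, the best centripetal velocity has order $d^{-2}$, and we identify its limit law. The main tool is an exact finite-sample formula for the distribution of the number of support vectors.

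## 1 Introduction

A separable dataset has many perfect classifiers, and the training algorithm decides which one is returned. With the exponential loss, gradient descent approaches the max-margin direction at rate $O(1/\log t)$ (Soudry et al., 2018), and normalized gradient descent (NGD) improves the margin rate to $O(1/t)$ (Ji and Telgarsky, 2021). Wang, Min and Wu (2024) obtained the rate $e^{-\Omega(t)}$. Their algorithm, PRGD, repeatedly stretches the iterate into a *favorable cylinder* around the max-margin ray, where the velocity toward the ray is bounded below.

They construct this cylinder under the assumption that the support vectors span the data. The same assumption supports the refined analyses of Soudry et al. (2018), Nacson et al. (2019), Ji and Telgarsky (2019) and Wu et al. (2023). Wang et al. regard it as technical. However, it can fail on open sets of datasets, so genericity does not justify it. This suggests a question:

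> *How many samples does a random dataset need before a favorable cylinder exists, and how favorable is that cylinder?*

**Our Contributions.** We answer both parts for Gaussian inputs and a linear teacher.

- The threshold is $n\asymp d^{3/2}$, far above the $n\gg d$ samples that suffice for learning. We find the full transition profile and a Poisson law for the number of missing support vectors (Theorem 6.1). If the classes are separated by a fixed gap, the threshold is $n\asymp d^2$.
- We give the exact joint law of the number of support vectors, the margin and the dual weights, for all $n\ge1$ and $d\ge3$ (Theorem 6.2).
- We show that the span condition is necessary as well as sufficient for the mechanism behind PRGD (Theorem 5.1). We also find the limit law of the best centripetal velocity (Theorem 6.3).

Table 1 compares these results with what was known.

**Table 1.** Gaussian data with no gap, as $n,d\to\infty$. Here $J$ is the rank of the data minus the rank of the support vectors.

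| Sample size | $J$ | Limiting probability of a favorable cylinder | Source |
|---|---|---|---|
| $2n\log n\le(1-\epsilon)d$ | $0$ | $1$ | Ardeshir et al. (2021) |
| $n\asymp d$ | order $d$ | $0$ | proportional asymptotics; Thm 6.1(i) |
| $d\ll n\ll d^{3/2}$ | $\sim c_0d^3/n^2$ | $0$ | **Thm 6.1(ii)** |
| $n\sim xd^{3/2}$ | Poisson$(c_0/x^2)$ | $e^{-c_0/x^2}$ | **Thm 6.1(iii)** |
| $n\gg d^{3/2}$ | $0$ | $1$ | **Thm 6.1(iii)** |

## 2 Related Work

**Support Vector Proliferation.** For $n\le d$ points in general position, the span condition says that every point is a support vector. Muthukumar et al. (2021) and Hsu et al. (2021) studied this event. Ardeshir et al. (2021) located its Gaussian threshold at $d=2n\log n$ for fixed labels, and noted that their results extend to teacher labels. We include a short proof of that extension only to complete the phase diagram.

**Proportional Asymptotics.** For $n\asymp d$, max-margin classifiers have been analyzed by the replica method (Gordon and Grempel, 1995; Buhot and Gordon, 1998) and by Gaussian comparison (Montanari et al., 2019). Liu (2019) gives the fraction of points on the margin for the soft-margin problem. In the jamming literature, having $d$ active constraints is called isostaticity (Franz and Parisi, 2016). These approaches count support vectors up to $o(d)$, whereas our question requires the exact count. As $n/d\to\infty$, Buhot and Gordon report test error $0.5005\,d/n$ and $0.952\,d$ support vectors. Our proof confirms the first constant and shows that the second is $1$.

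**Tools.** Theorem 6.2 uses a change of variables in the tradition of the Blaschke–Petkantschin and Kac–Rice formulas (Schneider and Weil, 2008; Azaïs and Wschebor, 2009). The convergence part of Theorem 5.1 adapts Goffin's (1977) analysis of geometrically decaying steps. The min–max constant in that theorem also appears in Ji and Telgarsky (2019) and Wu et al. (2023).

## 3 Preliminaries

**Notation.** Write $\hat w=w/\|w\|$, and let $P_v$ be the projection onto $v^\perp$. The standard normal density and distribution function are $\phi$ and $\Phi$. Put $M_r(s)=\mathbb E(s-g)_+^r$ for $g\sim N(0,1)$. The binomial and Poisson mass functions are $\mathrm{Bin}(k;n,q)$ and $\mathrm{Poi}(j;x)$. Positive constants $c,C$ may change from line to line.

**Problem Setup.** For a separable dataset, put $z_i=y_ix_i$ and $B=\max_i\|z_i\|$. The unit vector $w^\star$ maximizes $\gamma(w)=\min_i\langle\hat w,z_i\rangle$, with value $\gamma^\star>0$. Define
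$$\mathcal I=\{i:\langle w^\star,z_i\rangle=\gamma^\star\},\qquad K=|\mathcal I|,\qquad J=\operatorname{rank}\{z_i\}_{i\le n}-\operatorname{rank}\{z_i\}_{i\in\mathcal I}.$$
We call the dataset *generic* if its support vectors are linearly independent and $\gamma^\star w^\star=\sum_{i\in\mathcal I}\beta_iz_i$ with all $\beta_i>0$. Necessarily $\sum_i\beta_i=1$. For generic data, the non-degeneracy assumption of Wang et al. is exactly $J=0$.

For $\mathcal L(w)=\frac1n\sum_ie^{-\langle w,z_i\rangle}$, the normalized negative gradient is
$$G(w)=-\frac{\nabla\mathcal L(w)}{\mathcal L(w)}=\sum_i\omega_i(w)z_i,\qquad \omega_i(w)=\frac{e^{-\langle w,z_i\rangle}}{\sum_le^{-\langle w,z_l\rangle}}.$$
A PRGD cycle with one NGD step acts on directions by
$$\hat w_{t+1}=\frac{R_t\hat w_t+\eta G(R_t\hat w_t)}{\|R_t\hat w_t+\eta G(R_t\hat w_t)\|}.\tag{1}$$
While the margin is nonnegative, a longer cycle amounts to repeating a radius.

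**Data Model.** Fix $\kappa\ge0$ and a unit vector $u\in\mathbb R^d$, with $d\ge3$. The $x_i$ are independent $N(0,I_d)$ vectors conditioned on $|\langle u,x_i\rangle|\ge\kappa$, and $y_i=\operatorname{sgn}\langle u,x_i\rangle$. The usual teacher–student model is $\kappa=0$. Thus $\tau_i=\langle u,z_i\rangle$ has density
$$f(\tau)=\frac{\phi(\tau)\mathbf 1\{\tau\ge\kappa\}}{1-\Phi(\kappa)},$$
and $P_uz_i$ is an independent standard Gaussian vector.

Such data are almost surely generic. Indeed, $\gamma^\star w^\star$ is the minimum-norm point of $\operatorname{conv}\{z_i\}$. A minimal subset containing it in its convex hull is linearly independent and determines the margin hyperplane. The other points almost surely avoid that hyperplane. In particular, $J=\min(n,d)-K$.

## 4 Motivations

*A missing support vector.* Take $z_1=(1,1,0)$, $z_2=(1,-1,0)$ and $z_3=(2,0,1)$. Then $w^\star=(1,0,0)$ and $J=1$. At $w=(H,0,\pm D)$, the third coordinate of $G(w)$ is at most $e^{D-H}$. Far up any cylinder, almost nothing corrects an error in this coordinate.

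*Why $d^{3/2}$?* The following heuristic is not used in the proofs. Let $\kappa=0$. For $v\perp u$,
$$\gamma(u+v)=(1+\|v\|^2)^{-1/2}\min_i\,(\tau_i+\langle v,z_i\rangle).$$
Maximizing the second factor is a linear program, whose optimum has $d$ active constraints. Since $\|v\|\approx d/n$ there, the first factor is a relative perturbation of size $d^2/n^2$. One expects it to push that fraction of the $d$ dual weights to zero. This would remove about $d^3/n^2$ support vectors.

## 5 Centripetal Velocity Analysis

This section is deterministic. We work in the span of the data, identified with $\mathbb R^d$, $d\ge2$. Following Wang et al., define
$$\varphi(w)=-\Big\langle G(w),\frac{P_{w^\star}w}{\|P_{w^\star}w\|}\Big\rangle,\qquad \mathbb C(D,2D;H)=\{w: D\le\|P_{w^\star}w\|\le2D,\ \langle w,w^\star\rangle\ge H\}.$$
The *best centripetal velocity* is
$$\mu^\star=\sup_{D,H>0}\ \inf_{w\in\mathbb C(D,2D;H)}\varphi(w).$$

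**Theorem 5.1 (The span condition is necessary).** *For generic data,*
$$\mu^\star=\min_{v\perp w^\star,\ \|v\|=1}\ \max_{i\in\mathcal I}\langle v,z_i\rangle,\tag{2}$$
*and the following are equivalent.*

- **(a)** *$J=0$.*
- **(b)** *A favorable cylinder exists, that is, $\mu^\star>0$.*
- **(c)** *For every $\eta>0$ there is a schedule $R_t=R_0\rho^t$, with $R_0>\eta B$ and $\rho>1$, such that $\|\hat w_t-w^\star\|\le(\gamma^\star/B)\rho^{-t}$ for all $t$ whenever this holds at $t=0$.*
- **(d)** *For some $\eta>0$ and some nondecreasing schedule with $R_0>\eta B$ and $\sum_t1/R_t<\infty$, iteration (1) converges to $w^\star$ from a set of initial directions of positive measure.*

The proof is in Appendix A. When $J=0$, formula (2) is the distance from the origin to the boundary of the simplex $\operatorname{conv}\{P_{w^\star}z_i:i\in\mathcal I\}$.

**Remark 5.2.** Statement (d) concerns radii fixed independently of the initial direction. It does not restrict slowly growing or trajectory-dependent radii. The theorem is consistent with the real-data experiments of Wang et al., where $J>0$ and polynomial radii outperform geometric ones.

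## 6 Phase Transition Analysis

### 6.1 The Probability of a Favorable Cylinder

Let $s_0\approx0.6388$ be the unique positive root of $(1-s^2)\phi(s)=s^3\Phi(s)$. Define
$$\theta_n=\frac{d}{f(\kappa)M_1(s_0)\,n},\qquad m=\frac{d\,\theta_n}{2}\Big(\theta_n+\frac{\kappa}{s_0}\Big).$$
For $\kappa=0$, this gives
$$m=c_0\frac{d^3}{n^2},\qquad c_0=\frac{\pi}{4M_1(s_0)^2}\approx1.236.$$
For fixed $\kappa>0$ and $n\gg d$, it gives $m\asymp d^2/n$.

**Theorem 6.1 (Main Result).** *Fix $\kappa\ge0$ and $\epsilon>0$, and let $n,d\to\infty$. If $2n\log n\le(1-\epsilon)d$, then $\mathbb P(J=0)\to1$. If $2n\log n\ge(1+\epsilon)d$, then*
$$\mathbb P(J=0)=e^{-m}+o(1).$$
*Moreover:*

- **(i)** *If $n\asymp d$, then $J/d$ is bounded away from zero in probability.*
- **(ii)** *If $n/d\to\infty$ and $m\to\infty$, then $J/m\to1$ in probability.*
- **(iii)** *If $m\to m_\infty\in[0,\infty)$, then $J$ converges in law to Poisson$(m_\infty)$.*

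The proof, in Appendix B.2, also shows that the angle between $w^\star$ and $u$ is $(1+o_P(1))\theta_n$ when $n\gg d$. For $\kappa=0$, the test error is this angle divided by $\pi$. The favorable cylinder thus appears only once the test error has fallen to order $d^{-1/2}$.

### 6.2 The Exact Law of the Number of Support Vectors

For $s>0$ and $\theta\in(0,\pi/2)$, put $\gamma=\kappa\cos\theta+s\sin\theta$. Take a unit vector $w$ at angle $\theta$ from $u$ and one fresh sample $z$, and set
$$\lambda=\frac{\gamma-\langle w,z\rangle}{\sin\theta},\qquad \xi=\frac{\langle u,z\rangle-\gamma\cos\theta}{\sin\theta}.\tag{3}$$
Let $q=\mathbb P(\lambda>0)$ be the probability of violating the margin $\gamma$. Let $p$ be the density of $(\lambda,\xi)$ given $\lambda>0$. For a function $\Psi$ of $k$ such pairs, define
$$\mathbb E^0_k[\Psi]=\int_{\mathbb R_+^k}\frac{d\lambda}{\|\lambda\|}\int_{\lambda^\perp}\Psi\,\prod_{i=1}^kp(\lambda_i,\xi_i)\,d\xi,\qquad\Lambda=\sum_{i=1}^k\lambda_i.$$
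Informally, this is $\mathbb E[\Psi\,\delta(\langle\lambda,\xi\rangle)]$ for independent pairs.

For the actual data, let $\theta^\star$ be the angle between $w^\star$ and $u$, and define $s^\star$ by $\gamma^\star=\kappa\cos\theta^\star+s^\star\sin\theta^\star$. Almost surely $\theta^\star\in(0,\pi/2)$, and $s^\star>0$ because $\gamma^\star\ge\gamma(u)>\kappa$. List the support vectors in index order and define $\xi^\star\in\mathbb R^K$ by (3). Put $\lambda^\star=\chi\beta/\|\beta\|$, where $\chi$ is an independent $\chi_d$ variable.

**Theorem 6.2 (Exact formula).** *For $1\le k\le\min(n,d)$, $j=d-k$ and measurable $F\ge0$,*
$$\begin{aligned}&\mathbb E\big[F(s^\star,\theta^\star,\lambda^\star,\xi^\star)\,\mathbf 1\{K=k\}\big]\\&\qquad=\int_0^{\pi/2}\!\!\int_0^\infty\mathrm{Bin}(k;n,q)\ \mathbb E^0_k\Big[F\,\Lambda\,(j+\|\xi\|^2)\,\mathrm{Poi}(j;\gamma\Lambda\sin\theta)\Big]\,\frac{2\,ds\,d\theta}{\sin\theta}.\end{aligned}\tag{4}$$

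The proof is in Appendix B.1. Formula (4) splits $d$ into a binomial number of support vectors and a Poisson number of missing ones. Theorem 6.1 follows from it in two stages.

- The constraint $\langle\lambda,\xi\rangle=0$ forces $s\approx s_0$, and the binomial factor forces $\theta\approx\theta_n$. The Poisson parameter is then close to $m$.
- A local limit theorem shows that the remaining factors integrate to at most $1+o(1)$, uniformly in $j$.

### 6.3 The Limit Law of the Centripetal Velocity

Let $(Y_i)_{i\ge1}$ be positive random variables with the following law. For each $N$, the vector $(Y_1^{-2},\dots,Y_N^{-2})$ is the diagonal of the inverse of an $N\times N$ standard Wishart matrix with $N+2$ degrees of freedom. These laws are consistent (Lemma C.3; see also Assiotis, 2019), and each $Y_i$ is a $\chi_3$ variable. Let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit-rate Poisson process on $(0,\infty)$.

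**Theorem 6.3 (Centripetal velocity).** *Let $d\to\infty$ with $m$ bounded. Conditionally on $J=0$,*
$$d^2\mu^\star\ \Longrightarrow\ \frac{2s_0M_1(s_0)}{\Phi(s_0)}\,\min_{i\ge1}\Gamma_iY_i .$$
*The limit is almost surely positive and finite, and does not depend on $\kappa$.*

The proof is in Appendix B.3. Past the threshold, additional samples do not improve the velocity. In the normalization $\|x_i\|\le1$ of Wang et al., its order is $d^{-5/2}$ whenever $\log n=O(d)$.

## 7 Concluding Remark

For Gaussian data, the span condition holds for very small and very large samples, and fails over a polynomially wide range between them. That range includes every proportional scaling, so results that assume the condition do not describe typical data there. Our exact formula relies on Gaussian isotropy. We do not know whether the Poisson law extends to other product distributions, or how the threshold depends on a general covariance.

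---

# Appendix

## A Proofs in Section 5

**Proof of Theorem 5.1.**

*Step I. Formula (2), and (a)⇔(b).* Let $\mu$ be the right side of (2). Write $w=H'w^\star+D'v$ with $v\perp w^\star$ a unit vector, and put $b_i=-\langle v,z_i\rangle$. As $H'\to\infty$, uniformly in $v$ and $D'\in[D,2D]$,
$$\varphi(w)\to\frac{\sum_{i\in\mathcal I}b_ie^{D'b_i}}{\sum_{i\in\mathcal I}e^{D'b_i}}.$$
By Lemma C.1, this limit lies between $\max_{\mathcal I}b_i-(\log K)/D$ and $\max_{\mathcal I}b_i$. So $\inf\varphi\le\mu$ on every cylinder, and $\mu$ is approached by taking $D$ and then $H$ large. This proves (2).

For $v\perp w^\star$ we have $\sum_i\beta_i\langle v,z_i\rangle=0$ with all $\beta_i>0$. Hence $\mu\ge0$, with equality exactly when some unit vector is orthogonal to all support vectors.

*Step II. (b)⇒(c).* Set
$$b=2\log n+\eta B^2,\qquad D=\frac{2b}{\mu},\qquad R_0=\frac{DB}{\gamma^\star},\qquad\rho=1+\frac{\eta\mu^2}{8b}.$$
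Since $\mu,\gamma^\star\le B$, we have $R_0>\eta B$ and $D^2\ge4\eta b$. Let $r_t=\|\hat w_t-w^\star\|$, and suppose $E:=R_tr_t\le D$.

Then $r_t\le\gamma^\star/B\le1$, so $\gamma(\hat w_t)\ge0$. The vector $\hat w_t+\eta G/R_t$ therefore has norm at least one, and normalizing it does not increase its distance to $w^\star$.

By (2), $\gamma(\hat w_t)\le\gamma^\star-\mu\|P_{w^\star}\hat w_t\|\le\gamma^\star-\mu r_t/2$. Also $\langle G,w^\star\rangle\ge\gamma^\star$, and Lemma C.1 gives $\langle G,\hat w_t\rangle\le\gamma(\hat w_t)+(\log n)/R_t$. Thus
$$R_t^2r_{t+1}^2\le\|R_t(\hat w_t-w^\star)+\eta G\|^2\le E^2-\eta\mu E+\eta b\le D^2\Big(1-\frac{\eta\mu^2}{4b}\Big)\le\frac{D^2}{\rho^2}.$$
The third inequality follows by checking the convex quadratic at $E=0$ and $E=D$. Induction gives (c), and (c) implies (d).

*Step III. (d)⇒(a).* Suppose $J>0$, and fix a schedule as in (d). Monotonicity and summability give $R_t/t\to\infty$. Let $\Pi\ne0$ project onto the orthogonal complement of the support vectors.

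In the chart $x=\hat w/\langle\hat w,w^\star\rangle$, iteration (1) reads
$$x_{t+1}=\frac{x_t+E_t(x_t)}{N_t(x_t)},\qquad E_t(x)=\frac{\eta\|x\|}{R_t}G(R_t\hat x),\qquad N_t=1+\langle E_t,w^\star\rangle.$$
On a small ball $\mathcal V$ around $w^\star$, the maps $E_t$ are $C$-Lipschitz and $1\le N_t\le1+C/R_t$. For $i\notin\mathcal I$ we have $\omega_i\le e^{-cR_t}$ there, and $\|\nabla\omega_i\|\le2B\omega_i$. So $\Pi E_t$ has supremum and Lipschitz constant at most $Ce^{-cR_t}$ on $\mathcal V$.

Let $\mathcal E_T$ be the Borel set of points $x_T$ whose orbit stays in $\mathcal V$ and tends to $w^\star$. Since $\prod_tN_t$ converges and $\Pi x_t\to0$, such points satisfy
$$\Pi x_T=-\sum_{t\ge T}\Big(\prod_{T\le l<t}N_l(x_l)\Big)\Pi E_t(x_t).$$
On $\mathcal E_T$, the $t$-th term is $C^te^{-cR_t}$-Lipschitz in $x_T$. For large $T$, it follows that $\|\Pi(x-x')\|\le\frac12\|x-x'\|$ for all $x,x'\in\mathcal E_T$. Every line with direction in the range of $\Pi$ meets $\mathcal E_T$ at most once, so $\mathcal E_T$ is null.

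Finally, $R_t>\eta B$ makes each map (1) analytic on the sphere and homotopic to the identity, hence onto. By Sard's theorem and analyticity, its Jacobian is nonzero almost everywhere. Preimages of null sets are therefore null. The basin of $w^\star$ is a countable union of such preimages, so (d) fails. ∎

## B Proofs in Section 6

### B.1 Proof of Theorem 6.2

Let $Z$ have rows $z_1,\dots,z_k$. Up to a null event, $\mathcal I=\{1,\dots,k\}$ exactly when two conditions hold: $(ZZ^\top)^{-1}\mathbf 1>0$ coordinatewise, and the other points lie beyond the margin hyperplane of $Z$. Given $Z$, the second condition has probability $(1-q)^{n-k}$.

*Step I. A change of variables.* The rank-$k$ matrices with $(ZZ^\top)^{-1}\mathbf 1>0$ are parametrized bijectively by
$$Z=\gamma\mathbf 1w^\top+A,\qquad Aw=0,\qquad\nu^\top A=0,$$
where $\gamma>0$, $\|w\|=1$, $\nu$ is a positive unit vector, and $A$ has rank $k-1$. The inverse is given by $\nu\propto(ZZ^\top)^{-1}\mathbf 1$ and $w\propto Z^\top\nu$. We regard $A$ as a map $w^\perp\to\nu^\perp$ and put $\bar\nu=\langle\nu,\mathbf 1\rangle$.

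Differentiating the constraints gives $\dot A=\dot A_0-\nu\dot\nu^\top A-A\dot ww^\top$, where $\dot A_0:w^\perp\to\nu^\perp$ is free. The four orthogonal blocks of $\dot Z$ are
$$\begin{aligned}\nu^\top\dot Zw&=\bar\nu\dot\gamma,&P_w\dot Z^\top\nu&=\gamma\bar\nu\,\dot w-A^\top\dot\nu,\\P_\nu\dot Zw&=\dot\gamma P_\nu\mathbf 1-A\dot w,&\qquad P_\nu\dot ZP_w&=\dot A_0+\gamma P_\nu\mathbf 1\dot w^\top.\end{aligned}$$
This system is block triangular in $\dot\gamma$, $(\dot w,\dot\nu)$ and $\dot A_0$. By a Schur complement, the middle block has absolute determinant $(\gamma\bar\nu)^{d-k}\det(AA^\top)$. Therefore
$$dZ=\gamma^j\bar\nu^{\,j+1}\det(AA^\top)\,dA\,d\nu\,dw\,d\gamma.$$
The density of $Z$ is
$$(2\pi)^{-kd/2}e^{-(k\gamma^2+\|A\|_F^2)/2}\prod_{i\le k}\frac{f(\tau_i)}{\phi(\tau_i)}.$$

*Step II. Integrating out the matrix.* Write $u=\cos\theta\,w+\sin\theta\,u'$ with $u'\perp w$. Then $\xi=Au'\in\nu^\perp$ and $\tau_i=\gamma\cos\theta+\xi_i\sin\theta$. In suitable orthonormal bases $A=[\xi,A']$, where $A'$ is $(k-1)\times(d-2)$. The density depends on $A'$ only through
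$$\det(\xi\xi^\top+A'A'^\top)\,e^{-\|A'\|_F^2/2}.\tag{5}$$
The expected Gram determinant of $a$ standard Gaussian vectors in $\mathbb R^b$ is $b(b-1)\cdots(b-a+1)$. Rotate $\xi$ to the first coordinate axis and expand in the corner entry. For standard Gaussian $A'$, this gives
$$\mathbb E\det(\xi\xi^\top+A'A'^\top)=\frac{(d-2)!}{j!}\,(j+\|\xi\|^2).$$
For $k=1$, both sides equal $1$.

*Step III. Passing to independent pairs.* Put $\lambda=\chi\nu$, so that $\bar\nu^{\,j+1}\chi^{d-1}d\chi\,d\nu=\Lambda^{j+1}d\lambda/\|\lambda\|$. Integrate $w$ at fixed $\theta$ and sum over the choices of $\mathcal I$. On $\{K=k\}$, the density with respect to $d\gamma\,d\theta\,d\xi\,d\lambda/\|\lambda\|$ is
$$C_d\binom nk(1-q)^{n-k}\sin^{d-2}\theta\ \frac{\gamma^j\Lambda^{j+1}}{j!}(j+\|\xi\|^2)\prod_{i\le k}\frac{f(\tau_i)}{\phi(\tau_i)}\frac{e^{-(\gamma^2+\lambda_i^2+\xi_i^2)/2}}{2\pi}.\tag{6}$$
By the duplication formula for the Gamma function,
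$$C_d=\frac{(d-2)!\,|\mathbb S^{d-2}|}{(2\pi)^{(d-2)/2}\,2^{d/2-1}\,\Gamma(d/2)}=2.$$

For the fresh sample in (3), write $\langle w,z\rangle=\tau\cos\theta+g\sin\theta$ with $g\sim N(0,1)$ independent of $\tau$. Then $g=\gamma\sin\theta-\xi\cos\theta-\lambda$, and for $\lambda>0$,
$$p(\lambda,\xi)=\frac{\sin\theta}{q}f(\tau)\phi(g),\qquad\tau^2+g^2=\gamma^2+\lambda^2+\xi^2-2\lambda\gamma\sin\theta+2\lambda\xi\cos\theta.$$
Since $\sum_i\lambda_i\xi_i=0$, the product in (6) equals
$$(q/\sin\theta)^k\,e^{-\gamma\Lambda\sin\theta}\prod_ip(\lambda_i,\xi_i).$$
Substituting this and $d\gamma=\sin\theta\,ds$ gives (4). ∎

### B.2 Proof of Theorem 6.1

We drop the stars and write $k=K$ and $j=d-k$. Under $p$, put
$$\ell_1=\mathbb E\lambda,\qquad\ell_2=\mathbb E\xi^2,\qquad h=\mathbb E\lambda\xi,\qquad\sigma^2=\operatorname{Var}(\lambda\xi).$$
These functions of $(s,\theta)$ are described in Lemma B.1. In Steps I–IV, $n/d$ is bounded away from zero.

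*Step I. Localization.* Fix $S\ge1$ and let $\Delta=3d^{2/3}$. Let $\mathcal G$ be the event that $s\le S$ and
$$\max_i(\lambda_i^2+\xi_i^2)\le d^{2/3},\qquad|\Lambda-k\ell_1|\le\Delta,\qquad\big|\|\xi\|^2-k\ell_2\big|\le\Delta,\qquad|kh|\le\Delta,\tag{7}$$
$$|k-nq|\le\Delta,\qquad|j-\gamma\Lambda\sin\theta|\le\Delta.\tag{8}$$
We claim that $\mathbb P(s\le S,\ \mathcal G^c)\to0$.

Parametrize $\lambda^\perp$ by $\xi_2,\dots,\xi_k$, with surface element $\|\lambda\|/\lambda_1$. For $\Psi$ symmetric in the pairs, this gives
$$\mathbb E_k^0[\Lambda\Psi]=k\int_0^\infty\mathbb E\big[\Psi\,p(\lambda_1,\xi_1)\big]\,d\lambda_1,\qquad\xi_1=-\frac1{\lambda_1}\sum_{i\ge2}\lambda_i\xi_i,\tag{9}$$
where pairs $2,\dots,k$ are independent with density $p$. Since $p\le Ce^{-c(\lambda^2+\xi^2)}$, we get $\mathbb E_k^0[\Lambda(j+\|\xi\|^2)]\le Cd^2$.

Suppose (7) fails. Because $\sum_i\lambda_i\xi_i=0$, for large $d$ one of two things happens:

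- some pair has $\lambda_i^2+\xi_i^2>d^{2/3}$; or
- one of $\sum_{i\ge2}\lambda_i$, $\sum_{i\ge2}\xi_i^2$ and $\sum_{i\ge2}\lambda_i\xi_i$ deviates from its mean by more than $d^{2/3}$.

In (9), use the Gaussian bound on $p$ for the first pair. For the other pairs, use a union bound, Bernstein's inequality and Cauchy–Schwarz. This yields
$$\mathbb E_k^0\big[\Lambda(j+\|\xi\|^2)\,\mathbf 1\{(7)\text{ fails}\}\big]\le Ce^{-cd^{1/3}}.$$

If (8) fails, the binomial or the Poisson factor in (4) is at most $e^{-cd^{1/3}}$, by Chernoff bounds and $j,k\le d$. Finally, $\mathrm{Bin}(k;n,q)\le\min\{nq,(k+1)/(nq)\}$ and $q\asymp\theta$, so
$$\int_0^{\pi/2}\mathrm{Bin}(k;n,q)^{1/2}\frac{d\theta}{\sin\theta}\le Cd,$$
uniformly in $n$. Insert these bounds in (4) and sum over $k\le d$. This proves the claim.

*Step II. Consequences of $\mathcal G$, and part (i).* Since $\gamma\le\kappa+S$, conditions (7) and (8) give $d-k\le Ck+C\Delta$. Hence $k\ge cd$, and then
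$$q=(1+o(1))\,k/n,\qquad\sin\theta\asymp d/n,\qquad|h|\le Cd^{-1/3}.$$

Suppose $n\asymp d$. By Lemma B.2 and Step I, for suitable $S$ and $c$ the event $\mathcal G\cap\{\gamma\ge c\}$ has probability as close to one as we like. On it, (8) gives $d-k\ge c'd$. Also $n-k\ge c'd$, because $q\le\Phi(S)<1$. This proves (i).

From now on let $n/d\to\infty$. Uniformly on $\mathcal G$, we have $\theta\to0$, and so $j=o(d)$ by (8). Since $h(\cdot,0)$ vanishes only at $s_0$, we also have $s\to s_0$. Lemma B.1 then gives, uniformly on $\mathcal G$,
$$k\sim d,\qquad\theta\sim\theta_n,\qquad\Lambda\sim\frac d{2s_0},\qquad j+\|\xi\|^2\sim s_0^2d,\qquad\gamma\Lambda\sin\theta\sim m.\tag{10}$$
Together with Lemma B.2, this shows that $s\to s_0<1$ in probability. We may therefore fix $S=1$, and then $\mathbb P(\mathcal G)\to1$.

*Step III. A sharp upper bound.* On $\mathcal G$, the pair $(s,\theta)$ lies in a rectangle $\mathcal W$ that shrinks to $(s_0,0)$. At that point, the derivative of $(s,\theta)\mapsto(h,q)$ is triangular, with diagonal entries $-s_0$ and $f(\kappa)M_1(s_0)$. For large $d$ the map is injective on $\mathcal W$, and there
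$$\frac{ds\,d\theta}{\sin\theta}=(1+o(1))\frac{dh\,dq}{s_0\,q}.$$
Choose $\epsilon_d\to0$ bounding the relative error in the last relation of (10). Put
$$\pi_j=\sup_{|x/m-1|\le\epsilon_d}\mathrm{Poi}(j;x).$$
Let $\mathcal A$ be an event for the pairs such that $\mathbb E_k^0[\mathbf 1_{\mathcal A}]\le U(h)$ throughout $\mathcal W$. Use (4), (10) and $\int_0^1\mathrm{Bin}(k;n,q)\,dq/q=1/k$. The constants cancel, since $2\cdot\frac1{2s_0}\cdot s_0^2\cdot\frac1{s_0}=1$. Uniformly in $j$, we obtain
$$\mathbb P(J=j,\ \mathcal G,\ \mathcal A)\le(1+o(1))\,\pi_j\,d\int_{|h|\le Cd^{-1/3}}U(h)\,dh.\tag{11}$$

*Step IV. Parts (ii) and (iii).* Let $\psi$ be the density of $\lambda\xi$ under $p$. By Lemma B.1(c),
$$\mathbb E_k^0[1]=\psi^{*k}(0)\le\frac1{\sigma\sqrt k}\,\phi\Big(\frac{\sqrt k\,h}{\sigma}\Big)+\frac Ck.\tag{12}$$
On $\mathcal W$, $\sigma$ converges uniformly to a positive constant. So we may choose $U$ with integral $(1+o(1))/d$ in (11), which gives
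$$\mathbb P(J=j,\ \mathcal G)\le(1+o(1))\,\pi_j\quad\text{uniformly in }j.$$
If $j$ is outside the interval $(1\pm\epsilon_d)m$, the supremum defining $\pi_j$ is attained at the nearer endpoint. Poisson concentration now gives (ii).

If $m\to m_\infty<\infty$, then $n/d\to\infty$ automatically, and the same bound makes $J$ tight. Every subsequential limit has mass at most $\mathrm{Poi}(j;m_\infty)$ at each $j$. Both laws have total mass one, so they agree. This proves (iii).

*Step V. The range $n=o(d)$.* Here $J=0$ exactly when $(ZZ^\top)^{-1}\mathbf 1>0$, where $Z$ now contains all $n$ rows. Write $ZZ^\top=W+\tau\tau^\top$. The Wishart matrix $W$ is independent of $\tau$, and $\|W/d-I\|=o_P(1)$. By Sherman–Morrison,
$$(ZZ^\top)^{-1}\mathbf 1=W^{-1}\mathbf 1-aW^{-1}\tau,\qquad|a|\le|\tau^\top W^{-1}\mathbf 1|=O_P(n/d).$$
For a fixed unit vector $y$, block inversion, rotational invariance and Lemma C.3 give
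$$\frac{W^{-1}y}{y^\top W^{-1}y}\overset{\rm law}=y+\frac{P_y\zeta}{\chi_{d-n+1}},$$
with $\zeta\sim N(0,I_n)$ independent of the denominator. Taking $y=\hat\tau$ shows $\|dW^{-1}\tau\|_\infty=O_P(\sqrt{\log n})$. Taking $y=\mathbf 1/\sqrt n$ then gives
$$\min_i\big(d\,(ZZ^\top)^{-1}\mathbf 1\big)_i=1+o_P(1)-(1+o_P(1))\sqrt{2n\log n/d}.$$
This proves both assertions about $\mathbb P(J=0)$ when $n=o(d)$.

In general, pass to subsequences along which $n/d$ and $m$ converge in $[0,\infty]$, and apply this step or (i)–(iii). ∎

### B.3 Proof of Theorem 6.3

Passing to a subsequence, assume $m\to m_\infty$, so that $\mathbb P(J=0)\to e^{-m_\infty}>0$. We use $\mathcal G$ and $\mathcal W$ from Appendix B.2, with $k=d$.

*Step I. Transfer from independent pairs.* Let $\mathcal A$ depend on a fixed set of $k_1\le\lceil d/2\rceil$ pairs. Suppose it has probability at most $\delta$ for independent pairs, throughout $\mathcal W$. Write $T$ for the sum of $\lambda_i\xi_i$ over these pairs. Cauchy–Schwarz and Lemma B.1(c) give
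$$\begin{aligned}\mathbb E_d^0[\mathbf 1_{\mathcal A}]=\mathbb E\big[\mathbf 1_{\mathcal A}\,\psi^{*(d-k_1)}(-T)\big]&\le\big(\delta\,\|\psi^{*(d-k_1)}\|_\infty\,\psi^{*d}(0)\big)^{1/2}\\&\le C\sqrt\delta\,\big(d^{-1/2}e^{-cdh^2}+d^{-3/4}\big).\end{aligned}$$
By (11),
$$\mathbb P(J=0,\ \mathcal G,\ \mathcal A)\le C\sqrt\delta.\tag{13}$$

*Step II. The small dual weights.* Fix $M$, and let $\mathcal N=\{d\lambda_i:d\lambda_i\le M\}$. For independent pairs, Lemma B.1 shows that $\mathcal N$ converges in total variation, uniformly on $\mathcal W$, to a Poisson process $\mathcal N_\infty$ on $[0,M]$ of rate $\Phi(s_0)/M_1(s_0)$. Applying (13) to each half of the pairs shows that $|\mathcal N|$ is tight under the true law.

Let $\mathcal D$ be a measurable set of configurations with exactly $N$ points. Let $\mathcal A$ be the event that $\mathcal N\in\mathcal D$ and these $N$ pairs have $|\xi_i|\le d^{1/3}$. The last requirement is automatic on $\mathcal G$. On $\mathcal A$, these pairs contribute $o(1)$ to $\langle\lambda,\xi\rangle$.

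Under the product law, the remaining pairs are conditionally independent, with law $p$ conditioned on $\lambda>M/d$. This conditioning changes $h$ and $\sigma$ by $O(1/d)$. By Lemma B.1(c), $\mathbb E_d^0[\mathbf 1_{\mathcal A}]$ is at most $\mathbb P(\mathcal N_\infty\in\mathcal D)+o(1)$ times the right side of (12), with a larger $C$. Hence (11) gives
$$\limsup\,\mathbb P(\mathcal N\in\mathcal D\mid J=0)\le\mathbb P(\mathcal N_\infty\in\mathcal D).$$
Together with tightness, this proves $\mathcal N\Rightarrow\mathcal N_\infty$ given $J=0$.

*Step III. The heights of the simplex.* The rows of $A$ are the vertices $P_{w^\star}z_i$, and $A:(w^\star)^\perp\to\lambda^\perp$ is invertible. Put $b_i=e_i-\beta_i\mathbf 1\in\lambda^\perp$ and $v_i=A^{-1}b_i$. Evaluating at the vertices shows that $x\mapsto\beta_i+\langle v_i,x\rangle$ is the $i$-th barycentric coordinate. Thus (2) gives
$$\mu^\star=\min_i\frac{\beta_i}{\|v_i\|},\qquad d^2\beta_i=\frac{d^2\lambda_i}\Lambda\sim2s_0\,d\lambda_i\quad\text{on }\mathcal G.\tag{14}$$

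Condition on $(\gamma,w,\lambda,\xi)$. In orthonormal bases beginning with $u'$ and $\hat\xi$,
$$A=\begin{pmatrix}\|\xi\|&\zeta^\top\\0&V\end{pmatrix}.$$
By (5), $\zeta$ is standard Gaussian, and $V$ is independent of it with density proportional to $\det(VV^\top)e^{-\|V\|_F^2/2}$. Multiplying a Wishart density by the determinant adds two degrees of freedom. So $VV^\top$ is Wishart of size $d-2$ with $d$ degrees of freedom.

Write $b_i=(b_i',b_i'')$ in the same basis. Then
$$v_i=\Big(\frac{b_i'-\langle\zeta,V^{-1}b_i''\rangle}{\|\xi\|},\ V^{-1}b_i''\Big).$$
By (7), $\beta_i\sqrt d=o(1)$ and $|\xi_i|/\|\xi\|=o(1)$. Hence $b_i'=o(1)$ and $\langle b_i'',b_l''\rangle=\mathbf 1\{i=l\}+o(1)$, uniformly in $i$ and $l$.

Lemma C.3 and $\mathbb E\chi_3^{-2}=1$ give $\mathbb E\|V^{-1}b_i''\|^2=\|b_i''\|^2$. The first coordinate of $v_i$ therefore has second moment $O(1/d)$, and $\mathbb E\|v_i\|^2\le2$. The same lemma shows that any $N$ of the variables $1/\|v_i\|$ converge jointly to $(Y_1,\dots,Y_N)$, uniformly in the conditioning on $\mathcal G$.

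*Step IV. Removing the truncation.* Steps II and III identify the limit of (14) restricted to indices with $d\lambda_i\le M$. By Markov's inequality, the conditional probability that some other index has $d^2\beta_i/\|v_i\|\le x$ is at most
$$Cx^2\sum_{i:\,d\lambda_i>M}(d\lambda_i)^{-2}.$$
For independent pairs, the sum has mean at most $C/M$, because $\lambda$ has a bounded density. By (13), applied to each half, the sum tends to zero in probability as $d\to\infty$ and then $M\to\infty$.

For the limit variable, $\sum_i\mathbb P(\Gamma_iY_i\le x\mid\Gamma)\le x^2\sum_i\Gamma_i^{-2}<\infty$. Thus $\Gamma_iY_i\to\infty$ almost surely, and the minimum is attained and positive. Letting $M\to\infty$ finishes the proof. ∎

### B.4 Useful Lemmas

**Lemma B.1 (The one-sample law).** *Fix $S\ge1$. The density $p$ extends to $(s,\theta)\in[0,S]\times[0,\pi/2]$, and the following hold uniformly there.*

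**(a)** *We have $p\le Ce^{-c(\lambda^2+\xi^2)}$ and $q\le\Phi(S)$. The functions $Q=q/\sin\theta$, $\ell_1$, $\ell_2$, $\sigma$ and $h$ are $C^1$, and the first four are positive. The marginal density of $\lambda$ is jointly continuous in $(s,\theta)$ and $\lambda\ge0$.*

**(b)** *The only zero of $h(\cdot,0)$ is $s_0$. At $(s_0,0)$,*
$$Q=f(\kappa)M_1(s_0),\qquad\ell_1=\frac1{2s_0},\qquad\ell_2=s_0^2,\qquad\partial_sh=-s_0,$$
*and the density of $\lambda$ at zero is $\Phi(s_0)/M_1(s_0)$.*

**(c)** *For $k\ge2$, the density $\psi$ of $\lambda\xi$ satisfies*
$$\sup_x\Big|\psi^{*k}(x)-\frac1{\sigma\sqrt k}\,\phi\Big(\frac{x-kh}{\sigma\sqrt k}\Big)\Big|\le\frac Ck.$$
*The same holds after conditioning on $\lambda>\delta$, with the conditional mean and variance, uniformly for small $\delta$.*

*Proof.* (a) Put $\alpha=(\tau-\kappa)/\sin\theta\ge0$. Then $\lambda=s-\alpha\cos\theta-g$, which gives $q\le\Phi(S)$. Also $\xi=\alpha+\kappa\sin\theta-s\cos\theta$. The conditional density of $(\lambda,\alpha)$ on $\mathbb R_+^2$ is
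$$Q^{-1}f(\kappa+\alpha\sin\theta)\,\phi(s-\alpha\cos\theta-\lambda).$$
This expression makes sense on the closed rectangle, and
$$(\kappa+\alpha\sin\theta)^2+(s-\alpha\cos\theta-\lambda)^2\ge\tfrac12(\alpha^2+\lambda^2)-S^2.$$
Dominated convergence and compactness give (a).

(b) At $\theta=0$, the density is $\phi(s-\alpha-\lambda)/M_1$. Integrating along the lines $\alpha+\lambda=\text{const}$ gives
$$Q=f(\kappa)M_1,\qquad\ell_1=\frac{M_2}{2M_1},\qquad h=\frac{M_3-3sM_2}{6M_1},\qquad\ell_2=s^2+2h.$$
Gaussian integration by parts gives $M_3=sM_2+2M_1$. So the numerator of $h$ equals
$$2(M_1-sM_2)=2\big((1-s^2)\phi(s)-s^3\Phi(s)\big).$$
It is positive at $0$, negative at $1$, and has derivative $-6sM_1$. The stated values follow.

(c) By (a), third moments are uniformly bounded and $\sigma\ge c$. Since $\psi(x)=\int_0^\infty p(\lambda,x/\lambda)\,d\lambda/\lambda$, Minkowski's inequality gives
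$$\|\psi\|_2\le C\int_0^\infty e^{-c\lambda^2}\lambda^{-1/2}d\lambda\le C.$$
Let $\widehat\psi$ be the characteristic function of $\lambda\xi-h$. For $|r|\le c$, the standard estimate (Petrov, 1975, Chapter V, Lemma 1) is
$$\big|\widehat\psi(r)^k-e^{-k\sigma^2r^2/2}\big|\le Ck|r|^3e^{-k\sigma^2r^2/3},$$
and its integral is $O(1/k)$.

The densities $\psi$ form a compact family in $L^1$, so $|\widehat\psi(r)|\le1-c'$ for $|r|\ge c$. By Plancherel, this range contributes $O(e^{-c''k})$. Fourier inversion proves the bound. Conditioning on $\lambda>\delta$ at most doubles $\psi$ and changes it by $O(\delta)$ in $L^1$, so every estimate persists. ∎

**Lemma B.2 (A priori bounds).** *Suppose $n/d$ is bounded away from zero. For each $\varepsilon>0$ there are $c,S>0$ such that, for large $d$, with probability at least $1-\varepsilon$,*
$$\gamma^\star\ge\kappa+cd/n\qquad\text{and}\qquad s^\star\le S.$$

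*Proof.* Let $\delta=c_1d/n$, with $c_1$ small. Let $X$ be the $n\times(d-1)$ matrix with rows $P_uz_i$, and let $\beta$ range over the probability simplex. Since ${\gamma^\star}^2=\min_\beta\{\langle\beta,\tau\rangle^2+\|X^\top\beta\|^2\}$, Cauchy–Schwarz gives
$$\sqrt{1+\delta^2}\,\gamma^\star\ge\min_\beta\max_{\|v\|=\delta}\{\langle\beta,\tau\rangle+\beta^\top Xv\}.$$
Apply Lemma C.2 given $\tau$. The probability that the right side is below $\kappa+\delta$ is at most twice the probability that
$$\min_\beta\{\langle\beta,\tau+\delta g\rangle+\delta\|\beta\|\|g'\|\}\le\kappa+\delta.$$
Put $\zeta_i=(1-g_i-(\tau_i-\kappa)/\delta)_+$. Since $\tau_i+\delta g_i\ge\kappa+\delta-\delta\zeta_i$, this event implies $\|\zeta\|\ge\|g'\|$. But
$$\mathbb E\|\zeta\|^2\le n\delta f(\kappa)M_3(1)/3=Cc_1d,$$
while $\|g'\|^2/d\to1$ in probability. So, with probability at least $1-Cc_1-o(1)$,
$$\gamma^\star\ge\frac{\kappa+\delta}{\sqrt{1+\delta^2}}\ge\kappa+\frac\delta2.$$

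On this event $s^\star\sin\theta^\star\ge\delta/2$. Write $w^\star=\cos\theta^\star u+\sin\theta^\star v$ with $v\perp u$. Every $i$ in $\mathcal T=\{i:\tau_i\le\kappa+\delta/4\}$ satisfies
$$\sin\theta^\star\langle X_i,v\rangle\ge\gamma^\star-\tau_i\cos\theta^\star\ge s^\star\sin\theta^\star-\delta/4\ge\tfrac12s^\star\sin\theta^\star.$$
Hence $s^\star\le2\|\bar X\|$, where $\bar X$ is the average of these rows. The set $\mathcal T$ is independent of $X$, and $|\mathcal T|\ge c_2d$ with probability tending to one. So $\|\bar X\|^2\le2/c_2$ with probability tending to one. ∎

## C Useful Facts

**Lemma C.1.** *For $D>0$ and probability weights $\omega_i\propto e^{Db_i}$ on $N$ indices,*
$$\max_ib_i-(\log N)/D\le\sum_i\omega_ib_i\le\max_ib_i.$$

*Proof.* The quantity $D\sum_i\omega_ib_i$ equals $\log\sum_ie^{Db_i}$ minus the entropy of $\omega$, which is at most $\log N$. ∎

**Lemma C.2** (Gordon's comparison; Thrampoulidis et al., 2015, Theorem 3). *Let $X,g,g'$ have independent standard Gaussian entries. Let $\beta$ and $v$ range over compact sets, and let $F$ be continuous. For every $x$,*
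$$\mathbb P\Big(\min_\beta\max_v\{\beta^\top Xv+F(\beta,v)\}<x\Big)\le2\,\mathbb P\Big(\min_\beta\max_v\{\|v\|\langle g,\beta\rangle+\|\beta\|\langle g',v\rangle+F(\beta,v)\}\le x\Big).$$

**Lemma C.3** (Muirhead, 1982, Theorem 3.2.11). *Let $W$ be an $a\times a$ standard Wishart matrix with $b\ge a$ degrees of freedom, and let $E$ be a fixed $a\times N$ matrix of rank $N$. Then $(E^\top W^{-1}E)^{-1}$ is Wishart with $b-a+N$ degrees of freedom and scale matrix $(E^\top E)^{-1}$.*
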